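# A constant integrality gap for staff scheduling with constant workload

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the staff scheduling problem of Caprara, Monaci and Toth, each employee alternates working blocks and rests over a cyclic horizon. Their durations are prescribed, but their order is free. Suppose that the same number $f$ of employees is required every day, and that there are no special days, initial conditions or infeasible sequences. Then the LP bounds of those authors all reduce to a trivial counting bound. We ask how far the optimum can be from this bound. General covering arguments lose a logarithmic factor, and the loss is unavoidable for the cyclic shifts of a given pattern.

We show that, in this setting, the freedom to reorder removes the logarithm. For every horizon and all durations, the optimum is at most an absolute constant times the counting bound, and such a solution can be found in expected polynomial time. If all blocks also have the same duration, the ratio is $1+O(f^{-1/6})$, uniformly in the other data. The constant cannot be smaller than 3, approximation within a factor below $3/2$ is NP-hard, and the integrality gap is unbounded for nonconstant workloads. As a by-product, the integers can be covered, with average multiplicity bounded by an absolute constant, by sets having any prescribed multiset of gaps.

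**Key words.** staff scheduling – integrality gap – set covering – approximation algorithms – local lemma – covering by translates

## 1. Introduction

Staff scheduling problems are often solved through covering models with one variable for each feasible sequence of working and rest days, called a *pattern*. In the problem of Caprara, Monaci and Toth [5], a pattern is obtained by arranging given *blocks* (working periods) and given *rests* alternately, in any order. Proposition 2 of [5] compares three Linear Programming (LP) bounds with the counting bound $L_0$. If the workload is constant and there are no special days, all four equal the total workload divided by the number $W$ of working days of one employee.

In this case, then, the LP bounds ignore the individual durations. This raises a question: can awkward durations force a workforce much larger than $L_0$?

Earlier work gives guarantees that deteriorate as the patterns become more complicated. Bartholdi, Orlin and Ratliff [3] solve cyclic problems with a single block exactly. Bartholdi [2] gives a round-off algorithm whose error depends on how far the matrix is from having consecutive ones. The covering arguments of Lorentz [11] and Newman [15] show that $(1+\ln W)L_0$ employees suffice, even if all of them follow cyclic shifts of one given pattern (see [4, Corollary 3.2]). Under that restriction the logarithm is asymptotically best possible [15], [4, Theorem 4.1].

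The effect of reordering has been studied for exact tilings. Nakamigawa [14] asked whether, for every finite multiset of positive integers, $\mathbb Z$ can be partitioned into sets whose consecutive differences form that multiset. Positive answers are known for special multisets: some with two distinct values [14], some with three elements [6], and some with rapidly growing values and suitable multiplicities [9]. We are not aware of a bound that removes the logarithm for arbitrary durations, even when all blocks last one day.

We prove that $O(L_0)$ employees always suffice for a constant workload without side constraints. The results are stated in Section 2, and the proof has two steps. Step 1, in Section 3, treats blocks of equal duration, for which $L_0$ turns out to be asymptotically exact as the daily workload grows. Step 2, in Section 4, reduces arbitrary blocks to equal ones. Appendix A shows that no constant works for all workloads.

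Step 1 borrows from Leighton, Maggs and Rao [10] the idea of fixing random delays scale by scale, using the local lemma with summable losses. In our problem no idle day can be inserted, so the delays have to be made out of the prescribed blocks and rests. Step 2 uses a random dilation, a device familiar from Erdős [7], and the Cauchy–Davenport theorem. Our constants are large, and the algorithm is not meant to compete with the exact method of [5] on practical instances.

## 2. The problem and the main results

The days are the elements of $\mathbb Z_n=\{0,\dots,n-1\}$. There are $b$ blocks and $b$ rests, with positive integer durations $k_1,\dots,k_b$ and $d_1,\dots,d_b$, listed with repetitions. We let $W:=\sum_i k_i$ and assume $W+\sum_i d_i=n$. A pattern places all the blocks and rests alternately around $\mathbb Z_n$, in any order and from any starting day. It *covers* its working days. Throughout the paper there are no special days, initial conditions or infeasible sequences.

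Given an integer workload $(f_j)$, let $z_1$ be the minimum number of patterns, with repetitions allowed, that cover each day $j$ at least $f_j$ times. Let $L_3$ be the value of the LP relaxation of this covering problem. If $f_j=f\ge1$ for all $j$, then by [5, Proposition 2]
$$L_3=L_0=\frac{fn}{W}.$$

Our main results are the following.

**Proposition 1.** *There is an absolute constant $C$ such that $z_1\le C L_0$ for every instance with constant workload $f$. Such a solution, given as a list of patterns with multiplicities, can be found by a randomized algorithm in expected time polynomial in $n$ and $\log f$.*

**Proposition 2.** *There is an absolute constant $C'$ such that $z_1\le(1+C'f^{-1/6})L_0$ for every instance with constant workload $f$ in which all blocks have the same duration.*

If the request for each duty is constant, duties can be assigned to the blocks of any feasible set of patterns [5, Proposition 5]. Both bounds then hold for the overall problem of [5]. For an arbitrary workload, Proposition 1 applied to $f:=\max_j f_j$ bounds $z_1/L_3$ by $C$ times the ratio of the peak to the average workload.

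Neither bound can be replaced by $z_1\le\lceil L_0\rceil$. Take $b$ blocks of $k$ days, $b-1$ rests of one day, and one rest of $k+1$ days. With only $f+1$ employees, the long rest of one of them would force all the others to work $k+1$ consecutive days. Hence $z_1\ge f+2$, whereas $L_0=f(1+1/b+1/k)$ tends to $f$ as $b,k\to\infty$. Thus $C\ge3$, and the error term in Proposition 2 cannot be smaller than $2/f$. We leave open the best value of $C$, and whether Proposition 2 extends to unequal blocks.

A constant workload does not make the problem easy.

**Proposition 3.** *Deciding whether $z_1\le2$ is strongly NP-complete, even if $f_j=1$ for all $j$ and there are two block durations. Hence it is NP-hard to approximate $z_1$ within a factor smaller than $3/2$.*

*Proof.* Membership in NP is clear. In the Three Partitioning Problem [8], integers $s_1,\dots,s_{3m}\in(c/4,c/2)$ of sum $mc$ must be split into triples of sum $c$. By scaling, assume $s_j\ge2$. Take rests of durations $s_1,\dots,s_{3m}$, together with $2m$ blocks of one day and $m$ long blocks of $c+2$ days.

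If the triples exist, join the rests of each triple by two one-day blocks, obtaining a stretch of $c+2$ days. Alternate these stretches with the long blocks. This pattern and its shift by $c+2$ cover all days.

Conversely, suppose that two patterns cover all days. Deleting the long blocks of the first leaves $m$ stretches of total length $m(c+2)$. The second pattern covers every rest day of a stretch. Since it has no one-day rest, it covers the whole stretch. So every stretch has length at most $c+2$, and therefore exactly $c+2$. If a stretch contains $r$ rests, their durations sum to $c+3-r$. As $s_j\in(c/4,c/2)$, this forces $r=3$. ∎

A *segment* is a sequence block, rest, …, block, rest that uses each block and each rest at most once. Its *length* is its total duration. Segments are *disjoint* if they share no block or rest. Any concatenation of disjoint segments, started on any day, can be completed to a pattern.

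## 3. Step 1: blocks of equal duration

We solve a slightly more general problem, which is needed again in Step 2. We are given $b$ *items* with integer lengths
$$1\le k\le g_1\le\dots\le g_b,\qquad \sum_i g_i\le n .$$
A *chain* places some of the items consecutively in $\mathbb Z_n$, each at most once, in any order and from any starting day. It covers the first $k$ days of each of its items. All constants in $O(\cdot)$ are absolute.

**Proposition 4.** *There is an absolute constant $q_0$ such that, for every integer $q\ge q_0$, some family of at most $(1+O(1/q))\,q^5n/(bk)$ chains covers every day at least $q^5-q^4$ times.*

Proposition 2 follows by taking as items $b$ disjoint segments, each made of one block and one rest. If $f\ge q_0^6$, let $q:=\lfloor f^{1/6}\rfloor$ and use
$$\lceil f/(q^5-q^4)\rceil\le(1+O(1/q))f/q^5$$
copies of the family. If $f<q_0^6$, use $f$ copies of the family for $q=q_0$, and take $C'$ large enough.

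We also obtain a covering counterpart of Nakamigawa's question.

**Corollary 1.** *For all positive integers $g_1,\dots,g_b$, there is a periodic covering of $\mathbb Z$ by sets whose consecutive differences are $g_1,\dots,g_b$ in some order, with average multiplicity bounded by an absolute constant.*

*Proof.* Apply Proposition 4 with $k=1$, $q=q_0$ and $n=\sum_i g_i$. Complete each of the $O(n/b)$ chains with its unused items, take the $b+1$ endpoints of the items in $\mathbb Z$, and repeat with period $n$. ∎

The rest of this section proves Proposition 4, with $q$ always assumed sufficiently large. We define a random chain and place copies of it so that the expected coverage is large everywhere. We then fix the random choices, from the coarsest to the finest.

### 3.1. A rounding tool

We use two standard facts (see, e.g., [1]). The first is the Chernoff bound. If $X$ is a sum of independent variables with values in $[0,\varepsilon]$, $\mathbb EX\ge\mu>0$ and $0<\delta<1$, then
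$$\Pr[X<(1-\delta)\mu]\le\exp\left(-\frac{\delta^2\mu}{2\varepsilon}\right).\tag{1}$$
The second is the Lovász local lemma. Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but at most $\Delta$ of the others. If $e\pi(\Delta+1)\le1$, then with positive probability none of them occurs.

**Proposition 5.** *Let $X_1,\dots,X_m$ be independent random functions from a finite set $Y$ to $[0,\varepsilon]$, and let $D\ge2$ and $0<\delta<1$. Suppose that each $y\in Y$ has a set $V_y$ of at most $D$ indices with $\sum_{i\in V_y}\mathbb EX_i(y)\ge\mu$, and that each index lies in at most $D$ of these sets. If $\delta^2\mu\ge8\varepsilon\ln D$, then some outcome satisfies $\sum_iX_i(y)\ge(1-\delta)\mu$ for all $y\in Y$.*

*Proof.* By (1), the event $\sum_{i\in V_y}X_i(y)<(1-\delta)\mu$ has probability at most $D^{-4}$. It shares an index with at most $D^2-1$ other such events. Since $eD^{-2}<1$, the local lemma applies. ∎

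### 3.2. Building the groups

Let $t_j:=q^{3^j}$ for $j\ge0$. For $j\ge1$, let
$$u_j:=t_{j-1}^2,\qquad \beta_j:=\sum_{i\ge j}\lfloor b/t_{i-1}\rfloor .$$
Then $t_j=u_jt_{j-1}$ and $\beta_1\le2b/q$. We classify the items by their indices.

- The *shifters* of level $j$ have index in $(\beta_{j+1},\beta_j]$.
- The *separators* of level $j$ have index in $(b-\beta_j,\,b-\beta_{j+1}]$.
- The *regular* items have index in $(\beta_1,\,b-\beta_1]$.

Level $j$ has $\lfloor b/t_{j-1}\rfloor$ shifters and as many separators. We call it *usable* if
$$b\ge qt_j\qquad\text{and}\qquad g_{b-\beta_j+1}\ge u_j\,g_{\beta_j}.\tag{2}$$
Let $J\ge0$ be the largest integer such that levels $1,\dots,J$ are all usable, and let $t:=t_J$. We use only the items with index in $(\beta_{J+1},\,b-\beta_{J+1}]$.

Let $K:=k\lfloor g_{\beta_{J+1}+1}/k\rfloor$. Every item used has length at least $K$, and $g_{\beta_{J+1}+1}<2K$. A *bundle* consists of the $K/k$ shifts of a chain by $0,k,\dots,K-k$. It covers the first $K$ days of each item of that chain.

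Let $\ell:=\lceil K/q\rceil$. The *core* of a regular item consists of its first $K-\ell+1\ge(1-1/q)K$ days. The *test days* are the multiples of $\ell$ in $\{0,\dots,n-1\}$. An arc of $L$ days contains at most $L/\ell+2$ test days, and every day comes between $0$ and $\ell-1$ days after a test day. By passing to bundles, it therefore suffices to find
$$(1+O(1/q))\,\frac{q^5n}{bK}\tag{3}$$
chains whose cores contain each test day at least $q^5-q^4$ times.

We form disjoint *groups* at each level, as many as possible, and discard the leftovers. A group of level 0 is a fixed sequence of $q$ regular items. For $1\le j\le J$, a group of level $j$ consists of $u_j$ groups of level $j-1$, its *subgroups*, together with $u_j$ shifters and $u_j$ separators of level $j$. Each of these three lists has a fixed order. Given an *offset* $v\in\{0,\dots,u_j-1\}$, the group is laid out as follows:

1. the first $v$ shifters;
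2. the subgroups, each followed by a separator;
3. the remaining shifters.

The length of a group does not depend on any offset. A group of level $j$ has $t_j$ regular items. There are at most $\lfloor b/t_{j-1}\rfloor$ groups of level $j-1$, so the shifters and separators suffice.

We make one exception: if $b<q^2$, in which case $J=0$, all the regular items form a single group. Otherwise $t\le b/q$. In both cases the groups of level $J$ contain at least $(1-5/q)b$ regular items.

Start a group $G$ on day 0, and choose all the offsets in it, at all levels, independently and uniformly. Let $F_G(y)$ be the probability that day $y$ lies in a core. Define $F_\Gamma$ in the same way for a concatenation $\Gamma$ of disjoint groups. All lengths are at most $n$, so these functions can be read on $\mathbb Z$ or on $\mathbb Z_n$.

**Proposition 6.** *Let $G$ be a group of level $j$. Then $F_G\le q^{-j}$. Moreover, each core of $G$ has at most $t_j$ possible positions, each of probability at least $1/t_j$.*

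*Proof.* The position of a core depends only on the offsets of the groups containing it. These have $u_1\cdots u_j\le t_j$ equally likely combinations, which gives the second claim.

The first claim is trivial for $j=0$, so let $j\ge1$. The offset of $G$ moves its subgroups by less than $u_jg_{\beta_j}$ days. By (2), every separator of level $j$ is at least that long. Hence a given day $y$ can be reached by at most one subgroup.

Fix all the offsets within that subgroup. Distinct offsets of $G$ give displacements at least $K$ apart, so each of the $t_{j-1}$ cores of the subgroup contains $y$ for at most one offset of $G$. Thus $F_G(y)\le t_{j-1}/u_j=1/t_{j-1}\le q^{-j}$. ∎

### 3.3. Choosing the starting days

The construction stops at level $J$ either because few items are left or because the items have comparable lengths. Each reason gives a way of choosing the starting days.

**Proposition 7.** *There are a concatenation $\Gamma$ of groups of level $J$ and a multiset $T$ of days, of size at most (3), such that $\sum_{x\in T}F_\Gamma(y-x)\ge q^5$ for every test day $y\in\mathbb Z_n$.*

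*Proof.* An *$m$-sample* of $[0,L)$ consists of the days $x_i:=\lfloor U_i/m\rfloor$, $i=1,\dots,m$, where the $U_i$ are independent uniform integers in $[(i-1)L,iL)$. For every function $\varphi$,
$$\sum_i\mathbb E\,\varphi(x_i)=\frac mL\sum_{x=0}^{L-1}\varphi(x).\tag{4}$$
Each $x_i$ ranges over at most $L/m+2$ consecutive days. Any $K$ cyclically consecutive days meet at most $Km/L+2$ of these ranges. Note also that $F_\Gamma\le q^{-J}$ for every concatenation $\Gamma$ of groups of level $J$, since the groups occupy disjoint intervals.

*Case 1: $b\le t^{10}$.* Let $\Gamma$ contain all the groups of level $J$, and let $A:=\sum_yF_\Gamma(y)$. Then
$$(1-6/q)bK\le A\le\min\{n,bK\}.$$
Let $T$ be an $m$-sample of $[0,n)$, with $m:=\lceil(1+2/q)q^5n/A\rceil$. This is within (3). Moreover $n/m\le t^{10}K$ and $Km/n\le2q^5$.

For a test day $y$, let $X_i(y):=F_\Gamma(y-x_i)$, and let $V_y$ be the set of indices $i$ for which $X_i(y)$ can be positive. By (4), the expectations sum to at least $\mu:=(1+2/q)q^5$.

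By Proposition 6, the support of $F_\Gamma$ is a union of at most $t^{11}$ arcs of at most $K$ days. Hence $|V_y|\le t^{11}(2q^5+2)$. Each $X_i$ can be positive only on $t^{11}$ arcs of at most $2t^{10}K$ days, and these contain at most $t^{11}(2qt^{10}+2)$ test days. Both counts are at most $D:=t^{23}$.

Apply Proposition 5 with $\delta=1/q$ and $\varepsilon=q^{-J}$. Its condition follows from $q^3\ge184\,(3/q)^J\ln q$. Since $(1-1/q)\mu\ge q^5$, this settles the case.

*Case 2: $b>t^{10}$.* Now $b\ge qt_{J+1}$, so level $J+1$ violates the second condition in (2). Every item used is therefore shorter than $t^2g_{\beta_{J+1}}<2t^2K$. A group of level $J$ has $t$ regular items and $2\sum_{j=1}^Jt/t_{j-1}\le t$ other items. Its length thus lies in $[tK,t^4K]$.

Let $N$ be the largest integer such that there are at least $Nt^4$ groups of level $J$. Then $Nt^5\ge(1-6/q)b$ and $N\ge q^4$. Sort $Nt^4$ of these groups by length and deal them cyclically into $N$ *batches*, each a concatenation of $t^4$ groups. By telescoping, the lengths of two batches differ by at most $t^4K$. If $H$ is the largest batch length, then $t^5K\le H\le t^8K$, and every batch has length at least $(1-1/q)H$.

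We compute in $\mathbb Z$ until the last paragraph of the proof. For a batch $B$, define $F'_B$ like $F_B$, but with the cores shortened to their first $K-2\ell+2\ge(1-2/q)K$ days. Then $F'_B$ is supported in $[0,H)$ and has sum $A_0:=t^5(K-2\ell+2)\le H$. Moreover,
$$F'_B(y)\le F_B(y+h)\le q^{-J}\qquad(0\le h<\ell).\tag{5}$$

Let $T_0$ be an $m_0$-sample of $[0,(q+1)H)$, where
$$m_0:=\lceil(1+2/q)\,q^3(q+1)H/A_0\rceil .$$
Call $B$ *good* if $\sum_{x\in T_0}F'_B(y-x)\ge q^3$ for all $y=H,H+\ell,H+2\ell,\dots$ below $(q+1)H$. There are at most $q^2t^8+1\le t^{11}$ such values of $y$. For each of them the sum has expectation at least $(1+2/q)q^3$, by (4). By (1), it is below $q^3$ with probability at most $\exp(-q^{J+1}/2)\le t^{-12}$.

So each batch is good with probability at least $1-1/q$. By Markov's inequality, with probability at least $1/2$ there are $N'\ge(1-2/q)N$ good batches. Fix such a $T_0$. By (5), every good batch satisfies
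$$\sum_{x\in T_0}F_B(y-x)\ge q^3\qquad(H\le y<(q+1)H).\tag{6}$$

Let $\Gamma$ be the concatenation of the good batches, and let $0=p_1<\dots<p_{N'}$ be their starting days. Put $\Lambda:=p_{N'}-qH$. Then
$$(1-O(1/q))NH\le\Lambda\le n .$$
Consider a day $y$ with $(q+1)H\le y<(q+1)H+\Lambda$. The interval $(y-(q+1)H,\,y-H]$ has length $qH$ and lies in $[0,p_{N'}]$. Consecutive $p_i$ are at most $H$ apart, so it contains at least $q$ of them. Applying (6) to the corresponding batches gives $\sum_{x\in T_0}F_\Gamma(y-x)\ge q^4$ on these $\Lambda$ consecutive days.

Finally, let $T$ be the multiset union of the translates $T_0+i\Lambda$, for $0\le i<\lceil qn/\Lambda\rceil$. The bound $q^4$ now holds on at least $qn$ consecutive integers. Reduction modulo $n$ turns it into $q^5$ on every day. Moreover,
$$|T|\le m_0\frac{(q+1)n}{\Lambda}\le(1+O(1/q))\frac{q^5n}{NA_0},$$
which is within (3). ∎

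### 3.4. Fixing the offsets

Start a copy of $\Gamma$ on each day of $T$. Different copies receive their own offsets, and their groups are regarded as distinct. Let
$$\delta_j:=\frac{1}{2^{j}q},\qquad\mu_j:=q^5\prod_{i=j+1}^J(1-\delta_i)\ge q^5-q^4 .$$
For $j=J,J-1,\dots,0$ we maintain the following property. All offsets above level $j$ are fixed, so that each group $G$ of level $j$ has a definite starting day $s_G$, and
$$\sum_{G\text{ of level }j}F_G(y-s_G)\ge\mu_j\quad\text{for every test day }y.\tag{7}$$
For $j=J$ this is Proposition 7.

Assume (7) for some $j\ge1$, and choose the offsets of level $j$ independently and uniformly. For a group $G$ of level $j$, let $X_G(y)$ be the sum of $F_{G'}(y-s_{G'})$ over its subgroups $G'$. These occupy disjoint intervals, so $X_G\le q^{1-j}$. Also $\mathbb EX_G(y)=F_G(y-s_G)$.

Let $V_y$ be an inclusion-minimal set of groups whose terms in (7) sum to at least $\mu_j$. By Proposition 6, every positive term is at least $1/t_j$, so $|V_y|\le q^5t_j+1$. The support of $F_G$ is a union of at most $t_j^2$ arcs of at most $K$ days, so $G$ belongs to at most $t_j^2(q+2)$ sets $V_y$. Both counts are at most $D:=t_j^4$.

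Apply Proposition 5 with $\delta=\delta_j$, $\varepsilon=q^{1-j}$ and $\mu=\mu_j\ge q^5/2$. Its condition follows from
$$q^{j+2}\ge64\cdot12^j\ln q,$$
which holds for all $j\ge1$ once $q$ is large. We obtain (7) for $j-1$.

For $j=0$ no random choice remains. Then (7) says that every test day lies in at least $q^5-q^4$ cores, and Proposition 4 is proved. ∎

## 4. Step 2: blocks of arbitrary duration

To prove Proposition 1 it suffices to cover every day once with $O(n/W)$ patterns, and to take $f$ copies of each. Keeping only blocks of comparable duration and applying Step 1 could lose a logarithmic factor. Instead, we combine unequal blocks into segments that cover all residues modulo a suitable real number $P$. A fixed set of shifts then makes each such segment act as one long block.

### 4.1. The reduction to Step 1

Let $P>0$ be real. A *$P$-link* is a segment whose first block has duration $a\le4P$, and whose length is congruent modulo $P$ to a number in $[a/2,a]$. We call $a$ its *weight*.

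**Proposition 8.** *If there are disjoint $P$-links of total weight $W'\ge2P$, then $O(n/W')$ patterns cover all days.*

*Proof.* Concatenate the links greedily into $M\ge1$ *runs*, each of total weight in $[2P,6P)$, leaving over a weight smaller than $2P$. Then $W'\le8PM$.

Start a run on day 0, and view a block of duration $a$ starting on day $x$ as the real interval $[x,x+a)$. Let the links of the run have weights $a_i$ and lengths congruent to $\alpha_i\in[a_i/2,a_i]$. Put $s_i:=\sum_{h<i}\alpha_h$. Modulo $P$, the first block of link $i$ contains $[s_i,s_{i+1})$. Since $\sum_i\alpha_i\ge P$, these blocks cover $\mathbb R/P\mathbb Z$.

Hence, for every integer $y$, there is an integer $h$ such that $y-hP$ lies in a block of the run. Then $y-\lceil hP\rceil=\lfloor y-hP\rfloor$ is a working day. If the run has length at most $H$ and $0\le y<H$, then $|hP|<H$. So the shifts of the run by the elements of
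$$S_H:=\{\lceil hP\rceil:\ h\in\mathbb Z,\ |hP|<H\}$$
cover days $0,\dots,H-1$. This set does not depend on the run. Since $H\ge2P$, it has at most $3H/P$ elements.

If $M=1$, take $H=n$, which gives at most $3n/P\le24n/W'$ patterns.

If $M\ge2$, let $b':=\lfloor M/2\rfloor$, and let $H$ be the length of the $b'$th shortest run. Form $b'$ disjoint items, each consisting of one of the $b'$ shortest runs followed by one of the $b'$ longest. These items have length at least $H$, and their total length is at most $n$.

By Proposition 4 with $k=H$ and $q=q_0$, there are $O(n/(MH))$ chains such that every day is among the first $H$ days of some item. Replace each chain by its shifts by $S_H$, and complete these to patterns. All days are now covered, by $O(n/(MP))=O(n/W')$ patterns. ∎

It remains to find the links. Choose a block duration $\lambda$ such that the blocks of duration at least $\lambda$, and also those of duration at most $\lambda$, have total duration at least $W/2$. Let
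$$\nu:=2^{-23}\,W/\lambda .$$
We call the rests *concentrated* if some closed interval of length $\lambda/2$ contains the durations of at least $\nu$ rests, and *spread* otherwise. We use the long blocks in the first case and the short blocks in the second.

### 4.2. The case of concentrated rests

Take $\lceil\nu\rceil$ rests with durations in $[d-\lambda/2,d]$, where $d$ is the largest of these durations. Select $\lceil\nu\rceil$ blocks of duration at least $\lambda$, or all such blocks if there are fewer. Their total duration is at least $2^{-23}W$. Follow each selected block by a different one of the rests taken.

Suppose first that the selected blocks longer than $d$ have total duration at least $2^{-24}W$. Concatenate them, with their rests, into a segment of length $\Lambda\ge2^{-24}W$. If $y$ is a rest day of this segment, then $y-d$ lies in the preceding block. The segment and its shift by $d$ thus cover $\Lambda$ consecutive days, and $2\lceil n/\Lambda\rceil=O(n/W)$ patterns suffice.

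Otherwise, the selected blocks of duration at most $d$ have total duration $W'\ge2^{-24}W$. Let $P:=d/\lceil2d/W'\rceil$. If $W'\ge2d$ then $P=d$, and if $W'<2d$ then $W'/4\le P\le W'/2$. In both cases $W'\ge2P$, and each of these blocks has duration $a\le4P$.

Let such a block be followed by a rest of duration $d'$. Since $d$ is a multiple of $P$,
$$a+d'\equiv a-(d-d')\pmod P,\qquad 0\le d-d'\le\lambda/2\le a/2 .$$
So the block and its rest form a $P$-link, and Proposition 8 gives $O(n/W)$ patterns.

### 4.3. The case of spread rests

Here $\nu>1$, that is, $W>2^{23}\lambda$. Let $\kappa:=W/b$. The choice of $\lambda$ gives $b\lambda\ge W/2$, so $\lambda\ge\kappa/2$ and $b>2^{22}$. By Bertrand's postulate there is a prime $p\in[2^{12}\lambda/\kappa,\,2^{13}\lambda/\kappa]$. It satisfies
$$2^{11}\le p\le\frac{b}{2^{10}\nu}\le\frac b{2^{10}}.\tag{8}$$

Choose $\theta$ uniformly in $[1/\lambda,2/\lambda]$. Give a rest of duration $d$ the *label* $\lfloor p\theta d\rfloor\bmod p$, and let $n_r$ be the number of rests with label $r$. Then $\sum_r n_r^2$ counts the ordered pairs of rests with equal labels.

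Two rests of durations $d,d'$ can have equal labels only if $\theta(d-d')$ is within $1/p$ of an integer. If $|d-d'|>\lambda/2$, this number is uniform in an interval of length $x>1/2$. The probability of equal labels is then at most $(2/p)(x+1)/x\le6/p$. Since the rests are spread, at most $2\nu b\le2b^2/p$ ordered pairs have $|d-d'|\le\lambda/2$. We can therefore fix $\theta$ so that
$$\sum_r n_r^2\le8b^2/p.\tag{9}$$
Let $P:=1/\theta\in[\lambda/2,\lambda]$.

**Fact 1.** *For every real $\tau$, every set of at least $b/2$ rests contains 256 rests whose total duration is congruent modulo $P$ to a number in $[\tau-\kappa/8,\tau]$.*

*Proof.* Let $Z$ be the set of labels carried by at least 256 rests of the given set. By (8), the other labels account for at most $256p\le b/4$ of its rests. By (9) and the Cauchy–Schwarz inequality, $(b/4)^2\le|Z|\cdot8b^2/p$. Hence $|Z|\ge p/128$, and so $|Z|-1\ge p/256$.

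The Cauchy–Davenport theorem states that $|X+Y|\ge\min\{p,|X|+|Y|-1\}$ for nonempty $X,Y\subseteq\mathbb Z_p$ (see [16]). By iteration, every residue is a sum of 256 elements of $Z$, with repetitions allowed. By the definition of $Z$, we can thus choose 256 distinct rests whose labels sum to $\sigma:=\lfloor p\tau/P\rfloor-256$ modulo $p$.

Modulo $P$, the duration of a rest with label $r$ lies in $[rP/p,(r+1)P/p)$. The total duration of the chosen rests is therefore congruent to a number in
$$[\sigma P/p,\ (\sigma+256)P/p)\subseteq[\tau-257P/p,\ \tau].$$
Finally, $257P/p\le257\kappa/2^{12}\le\kappa/8$. ∎

The blocks with duration in $[\kappa/4,\lambda]$ have total duration at least $W/2-b\kappa/4=W/4$. Select $\lfloor b/512\rfloor$ of them, or all of them if there are fewer. Their total duration satisfies
$$W'\ge2^{-12}W\ge2\lambda\ge2P.$$
Assign 255 unselected blocks to each selected block, using no block twice. This involves at most $b/2$ blocks in all.

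Process the selected blocks one at a time. For a selected block of duration $a$, let $-\tau$ be the total duration of its 255 assigned blocks. Choose 256 unused rests by Fact 1. At most $b/2$ rests are ever used, so the fact always applies. Form a segment from these 256 blocks and 256 rests, with the selected block first.

The length of this segment is congruent modulo $P$ to a number in $[a-\kappa/8,a]\subseteq[a/2,a]$, and $a\le\lambda\le2P$. Hence it is a $P$-link. Proposition 8 again gives $O(n/W)$ patterns, and the bound in Proposition 1 is proved.

### 4.4. Running time

Step 2 is deterministic apart from the choice of $\theta$. The labels are right-continuous step functions of $\theta$, with $O(pn)=O(n^2)$ rational breakpoints in $[1/\lambda,2/\lambda]$. A value satisfying (9) is found by trying these points and $1/\lambda$.

Step 1 is called with the constant $q=q_0$. Hence $|T|=O(n)$ and $t=O(n)$, and the functions $F_G$ can be computed by enumerating the at most $t$ offset combinations for each core. In Case 2 of Proposition 7, each sample $T_0$ succeeds with probability at least $1/2$.

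Proposition 5 is used at most $J+1$ times. Each use has at most $n$ bad events, determined by polynomially many independent variables that are easy to sample. Under the local lemma condition, the algorithm of Moser and Tardos [13], which repeatedly resamples the variables of a bad event that occurs, stops after $O(n)$ resamplings in expectation. This completes the proof of Proposition 1. ∎

## Appendix A

We show that the logarithm returns when the workload is not constant. The horizons in the construction are exponentially long.

**Proposition 9.** *For arbitrarily large $b$, there are instances with $b$ one-day blocks and $f_j\in\{0,1\}$ such that $L_3\le3$ and $z_1\ge\frac1{12}\log_2b$.*

*Proof.* With one-day blocks, the rests are specified by the *gaps* between consecutive working days, which may be any integers greater than 1.

Take a graph with vertices $1,\dots,v$ and edges $1,\dots,m$. Let $b:=m+\binom v2+1\le v^2$, $\omega:=b+2$, and $a_w:=\omega^{m+w}$ for each vertex $w$. The $b$ gaps are:

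- $x_e:=\omega^e$, for each edge $e$;
- $y_{uw}:=a_w-a_u-\sum_{e\ni w}x_e$, for each pair of vertices $u<w$;
- one further gap, equal to $a_v$.

Note that $y_{uw}\ge a_w/2>1$. Let $n$ be the sum of the gaps. Require one employee on days $a_1,\dots,a_v$ and none on the other days.

The days of an independent set $w_1<\dots<w_s$ are covered by a single pattern. Start on day $a_{w_1}$, and reach $a_{w_i}$ from $a_{w_{i-1}}$ by the gaps $y_{w_{i-1}w_i}$ and $x_e$, $e\ni w_i$. By independence, no gap is needed twice.

Conversely, suppose that a pattern covers $a_u<a_w$. The gaps between these two days sum to $a_w-a_u$, so they do not include the gap $a_v$. This equation is a vanishing combination of distinct powers of $\omega$, with integer coefficients of absolute value less than $\omega$. All its coefficients therefore vanish. The coefficient of $a_w$ shows that some gap $y_{u'w}$ is used. The coefficient of $x_e$ then shows that the gap $x_e$ is used, for every $e\ni w$.

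Each gap occurs only once in a pattern. So if a pattern covers $a_{w_1}<\dots<a_{w_s}$, the set $\{w_2,\dots,w_s\}$ is independent. It follows that the chromatic number of the graph is at most $2z_1$.

Now take the Kneser graph whose vertices are the $r$-subsets of a $3r$-set, two subsets being adjacent if they are disjoint. The subsets containing a given element form an independent set. Giving weight $1/r$ to each of the $3r$ corresponding patterns shows $L_3\le3$. The chromatic number of this graph is $r+2$, by Lovász's theorem [12]. Since $b\le v^2\le2^{6r}$, we get $z_1\ge r/2\ge\frac1{12}\log_2b$. ∎

## References

1. Alon, N., Spencer, J.H.: The Probabilistic Method, 4th edition. Wiley, 2016
2. Bartholdi III, J.J.: A guaranteed-accuracy round-off algorithm for cyclic scheduling and set covering. Operations Research **29**, 501–510 (1981)
3. Bartholdi III, J.J., Orlin, J.B., Ratliff, H.D.: Cyclic scheduling via integer programs with circular ones. Operations Research **28**, 1074–1085 (1980)
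4. Bollobás, B., Janson, S., Riordan, O.: On covering by translates of a set. Random Structures & Algorithms **38**, 33–67 (2011)
5. Caprara, A., Monaci, M., Toth, P.: Models and algorithms for a staff scheduling problem. Mathematical Programming **98**, 445–476 (2003)
6. Choi, I., Jung, J., Kim, M.: On tiling the integers with 4-sets of the same gap sequence. arXiv:1605.03322 (2016)
7. Erdős, P.: Extremal problems in number theory. Proceedings of Symposia in Pure Mathematics **8**, 181–189 (1965)
8. Garey, M.R., Johnson, D.S.: Computers and Intractability: A Guide to the Theory of NP-Completeness. W.H. Freeman, 1979
9. Kupavskii, A., Popova, E.: Tilings of $\mathbb Z$ with multisets of distances. arXiv:2304.05082 (2023)
10. Leighton, F.T., Maggs, B.M., Rao, S.B.: Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica **14**, 167–186 (1994)
11. Lorentz, G.G.: On a problem of additive number theory. Proceedings of the American Mathematical Society **5**, 838–841 (1954)
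12. Lovász, L.: Kneser's conjecture, chromatic number, and homotopy. Journal of Combinatorial Theory, Series A **25**, 319–324 (1978)
13. Moser, R.A., Tardos, G.: A constructive proof of the general Lovász local lemma. Journal of the ACM **57**, Article 11 (2010)
14. Nakamigawa, T.: One-dimensional tilings using tiles with two gap lengths. Graphs and Combinatorics **21**, 97–105 (2005)
15. Newman, D.J.: Complements of finite sets of integers. Michigan Mathematical Journal **14**, 481–486 (1967)
16. Tao, T., Vu, V.H.: Additive Combinatorics. Cambridge University Press, 2006
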